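# Online Model Selection with Rested Bandits: a Short Proof of the REST-SURE Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by online model selection, Cella, Gentile and Pontil studied best arm identification in a rested bandit whose expected losses decay as a power of the number of pulls. Their main theorem bounds the regret of an elimination policy, REST-SURE, through a deterministic schedule of elimination times. We give a short proof, for any number of arms and any time horizon, with the constant obtained in the original proof. It rests on one application of Hoeffding's inequality and one comparison of partial sums. With narrower confidence intervals, the same proof gives a smaller constant. Apart from repairs to its notation, the original statement needs two corrections, and we show by example that it fails without either of them.

## 1 Introduction

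In a multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and sees only the loss of that arm. The problem is called *rested* when the loss distribution of an arm depends on how often it has been pulled. Model selection is a natural example. An arm is a model, a pull gives it one more training sample, and its expected loss after $m$ samples behaves like $\alpha_i/m^\rho+\beta_i$. With $T$ samples to spend, the learner must find a good model early enough to train it well.

Cella, Gentile and Pontil [2] formalized this task and proposed the policy REST-SURE. Their main result [2, Theorem 4] says that, with high probability, the policy spends at most $\bar n=n_1+\dots+n_{K-1}$ pulls on the arms that it does not output. The numbers $n_s$ depend only on the instance.

The proof in [2] has two parts. The first applies Bernstein's inequality with a variance bound, solves a system of inequalities for $\alpha_i$, substitutes the result to bound $\beta_i$, and recombines the two intervals. The second solves each of three tests for the time at which the first arm is dropped, and states that the other arms follow by iteration.

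**Contributions.** We replace each part by one observation.

1. The predicted loss is an unbiased combination of two sample means with bounded weights. Hoeffding's inequality therefore suffices, and no confidence interval for $\alpha_i$ or $\beta_i$ is needed.
2. For every $s$, the $s$ least played arms together receive at most $n_1+\dots+n_s$ pulls. We prove this by examining the first $s$ for which it fails, which treats all arms and all tests at once.

The second observation also supplies a step that the iteration in [2] omits. After the first elimination, the remaining budget is random and differs from the budget at which the schedule measures its gaps.

The proof occupies Appendices A.1 and B.1 and uses no result of [2]. Section 5.1 lists the differences between our statement and the printed one.

**Notation.** We write $[K]=\{1,\dots,K\}$. Intervals of pull counts contain only integers, and logarithms are natural.

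## 2 Related works

The closest work is [2], from which we take the model, the estimator, the policy and the form of the bound. The inequality $b\le 2^{-\rho}a$ in Appendix A.1 is a variant of an estimate in its appendix. A conference version appeared as [3]. All our comparisons are with the arXiv text [2], and we have not checked them against [3]. We know of no independent proof of the theorem.

For stationary arms, elimination by confidence intervals goes back to Even-Dar, Mannor and Mansour [4], and Successive Rejects to Audibert, Bubeck and Munos [1]. It is standard to argue deterministically on the event that all estimates are accurate (e.g., [9, Chapter 1]). Our Lemma 1 is that argument, applied to REST-SURE.

A later line of work studies improving arms without a parametric form [5, 7, 8]. Metelli et al. [7] and Mussi et al. [8] also extrapolate from two consecutive blocks of samples. Their extrapolation is linear in the number of pulls, so it is biased and its weights grow with the horizon. Mussi et al. discuss the bound of REST-SURE but analyze different policies.

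## 3 Learning setting

There are $K\ge2$ arms and $T$ rounds. The $m$-th pull of arm $i$ returns a loss $X_i(m)\in[0,1]$. These losses are independent, with means

$$\mu_i(m)=\frac{\alpha_i}{m^\rho}+\beta_i .\tag{1}$$

The learner knows $\rho\in(0,1)$ and a bound $U$, but not $\alpha_i\in[0,U]$ or $\beta_i\in[0,1]$. Since $\mu_i(1)\le1$, we also have $\alpha_i\le1$. Put

$$\mu^*(m)=\min_i\mu_i(m),\qquad \Delta_i(m)=\mu_i(m)-\mu^*(m).$$

After $T$ rounds the learner outputs an arm $i_{\rm out}$, which it has pulled $\tau_{\rm out}$ times. Its regret is

$$R_T=\mu_{i_{\rm out}}(\tau_{\rm out})-\mu^*(T).\tag{2}$$

## 4 Estimation of expected losses

Suppose arm $i$ has been pulled $n\ge2$ times, and let $\tau=\lfloor n/2\rfloor$. Let $\widehat X$ and $\widetilde X$ be the averages of $X_i(j)$ over $j\in[1,\tau]$ and $j\in[\tau+1,2\tau]$. Let $a$ and $b$ be the averages of $j^{-\rho}$ over the same two blocks.

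By (1), the mean loss is an affine function of $m^{-\rho}$. We predict it by the line through $(a,\widehat X)$ and $(b,\widetilde X)$:

$$\widehat\mu_{i,n}(m)=(1+\lambda)\widetilde X-\lambda\widehat X,\qquad \lambda=\frac{b-m^{-\rho}}{a-b}.\tag{3}$$

This is the estimator $\widehat\alpha\, m^{-\rho}+\widehat\beta$ of [2], with its terms regrouped.

**Theorem 1.** *Let $\varepsilon_n=\frac5\rho\sqrt{\log(2KT^2)/n}$. With probability at least $1-1/T$,*

$$|\widehat\mu_{i,n}(m)-\mu_i(m)|\le\varepsilon_n\qquad\text{for all } i\in[K]\text{ and } 2\le n\le m\le T.$$

The confidence width of [2], at confidence parameter $1/T$, is the larger quantity

$$w_n=B\,(u_n+u_n^2),\qquad B=\frac{10(\sqrt U+1)^2}{\rho(1-\rho)},\qquad u_n=\sqrt{\frac{\log(nKT^2)}{n}}.\tag{4}$$

We keep this width, so as to analyze the original policy. For $n<2$ we set $w_n=\infty$.

## 5 Regret minimization

REST-SURE runs in phases $n=0,1,\dots$. At the start of phase $n$, every arm in the active set $A_n$ has been pulled $n$ times. The *horizon* $H_n$ is $n$ plus the number of remaining rounds. It is the largest pull count that an active arm can still reach.

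> **Algorithm 1 (REST-SURE).** Set $A_0=[K]$. In phase $n$, do the following, skipping steps 2–4 if $n<2$.
>
> 1. If fewer than $|A_n|$ rounds remain, stop.
> 2. If some $i\in A_n$ has $\widehat\mu_{i,n}(H_n)+2w_n<\widehat\mu_{j,n}(H_n)$ for all other $j\in A_n$, stop.
> 3. If $\min_{i\in A_n}\widehat\mu_{i,n}(H_n-|A_n|+1)>\min_{i\in A_n}\widehat\mu_{i,n}(H_n)+2w_n$, stop.
> 4. Remove each active arm $i$ such that, for every $m\in[n,H_n]$, some active $j$ has $\widehat\mu_{i,n}(m)>\widehat\mu_{j,n}(m)+2w_n$. The remaining arms form $A_{n+1}$.
> 5. Pull each arm of $A_{n+1}$ once.
>
> Let $N$ be the phase in which the policy stops. Choose $i_{\rm out}\in A_N$ minimizing $\widehat\mu_{i,N}(H_N)$ (arbitrarily if $N<2$), and play it to the end. Thus $\tau_{\rm out}=H_N$.

Each of steps 2–4 responds to a gap between true means.

- The *lead* $L(h)$ is the second smallest of the $K$ numbers $\Delta_i(h)$.
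- The *cost of a phase* with $K-s+1$ arms is $S_s(h)=\mu^*(h-(K-s))-\mu^*(h)$.
- The *$s$-th elimination gap* $E_s(n,h)$ is the $s$-th largest of the $K$ numbers $\min_{m\in[n,h]}\Delta_i(m)$.

Set

$$\ell(n)=\log(nK^2T^2),\qquad c_\rho=16B^2=\frac{1600(\sqrt U+1)^4}{\rho^2(1-\rho)^2}.$$

Let $d=0$ if $\rho\ge1/2$ or $T\ge K^3$, and let $d=K-2$ otherwise. Below, a fraction whose denominator is zero or undefined counts as $+\infty$.

**Theorem 2.** *Let $n_1,\dots,n_{K-1}$ be positive integers, and put*

$$h_s=T-\sum_{r<s}n_r-(K-s)n_s,\qquad \bar n=\sum_{s=1}^{K-1}n_s .$$

*Suppose that, for all $s\in[K-1]$ and $h\in[h_s,h_s+d]$,*

$$n_s>\min\left\{\frac{T-\sum_{r<s}n_r}{K-s+1},\ \frac{c_\rho\,\ell(n_s)}{E_s(n_s,h)^2},\ \frac{c_\rho\,\ell(n_s)}{S_s(h)^2},\ \frac{c_\rho\,\ell(n_s)}{L(h)^2}\right\}.\tag{5}$$

*Then, with probability at least $1-1/T$, REST-SURE satisfies both of the following.*

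*(a) We have $\tau_{\rm out}\ge T-\bar n$. Hence, whenever $\bar n<T$,*

$$R_T\le\mu_{i_{\rm out}}(T-\bar n)-\mu^*(T).$$

*(b) We have $\mu_{i_{\rm out}}(\tau_{\rm out})\le\mu^*(\tau_{\rm out})+w_N$. Moreover, $i_{\rm out}$ is exactly optimal at $\tau_{\rm out}$ if the policy stops in step 2, or if it stops in step 3 and*

$$L(\tau_{\rm out})>\mu^*(\tau_{\rm out}-|A_N|+1)-\mu^*(\tau_{\rm out}).$$

The schedule of [2] corresponds to choosing each $n_s$ in turn as small as possible. Together, (a) and (b) give

$$R_T\le\mu^*(T-\bar n)-\mu^*(T)+w_N,$$

and the last term disappears in the two cases named in (b).

The proof uses only two numerical facts about $w_n$ and $c_\rho$, so it also covers a better tuned policy.

**Corollary 1.** *If REST-SURE is run with $w_n=2\varepsilon_n$ for $n\ge 2$, then Theorem 2 holds with $c_\rho=961/\rho^2$. This version does not use $U$ and also allows $\rho=1$.*

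### 5.1 Comparison with the original statement

Some of the notation in [2, Theorem 4] cannot be taken literally. We read it as follows.

- **The policy.** The pseudocode in [2] leaves step 1 and the choice of $i_{\rm out}$ implicit. Its estimator needs $2\tau$ samples, which is why we take $\tau=\lfloor n/2\rfloor$. The sign of $\widehat\alpha$ is the one in its appendix.
- **The horizon.** Our $n_s$ and $h_s$ are called $n_{\sigma(s)}$ and $\tau_{\rm out}(s)$ there. The printed formula for $\tau_{\rm out}(s)$ miscounts the pulls, while the proof in [2] uses our $h_1$ and $S_1$. The printed third term has $K-s-1$ in place of $K-s$. This only enlarges the term, so that version is covered.
- **The gaps.** The printed minima over arms allow an arm to be compared with itself. Our $L$ is the lead used in the proof in [2]. For elimination we compare with the best arm, which gives a gap at least as large as the one in that proof. The arm $\sigma(s)$ is the $s$-th to become removable, and $E_s$ expresses this without naming it.
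- **The constant.** The printed $c_\rho$ contains $(\sqrt U+1)^2$, while the proof in [2] gives $(\sqrt U+1)^4$, as here. The constant of Corollary 1 is smaller than both.

Two differences are substantive. First, [2] takes $d=0$ throughout. So do we, except when $\rho<1/2$, $T<K^3$ and $K>2$ all hold.

Second, [2] states the conclusions of (b) at $T-\bar n$, with error $2w_N$, and its proof identifies $T-\bar n$ with $\tau_{\rm out}$. These two numbers can differ, and we state (b) at $\tau_{\rm out}$. As shown above, this loses nothing in the resulting regret bound.

Both uncorrected claims are false.

**Proposition 1.** *Let $\rho=1/4$ and $U=1$, and choose each $n_s$ in turn as the least positive integer satisfying (5) with $d=0$.*

*(i) There is an instance with $K=3$ and $T\ge K^3$ on which $\Delta_{i_{\rm out}}(T-\bar n)>2w_N$ with probability one.*

*(ii) There is an instance with $T<K^3$ on which $R_T>\mu_{i_{\rm out}}(T-\bar n)-\mu^*(T)$ with probability one.*

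Proposition 1 plays no part in the proof of Theorem 2.

## 6 Conclusions and open questions

The regret bound of REST-SURE follows from two facts. Extrapolating in the variable $m^{-\rho}$ amplifies noise by at most $4/\rho$. Also, pulls saved by early eliminations pay for any delay that they cause in later ones.

We have not addressed optimality. The two-arm lower bound [2, Theorem 1] is a separate statement, and as printed it needs a restriction on its gap $\Delta$. Always playing the first arm has regret at most $\Delta$ on both of its instances, whereas the bound does not vanish with $\Delta$. A lower bound for $K$ arms to set against Theorem 2 would be of interest.

## A Proofs for Section 4

### A.1 Proof of Theorem 1

Hoeffding's inequality [6] states that an average of $\tau$ independent $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2\tau x^2}$. There are at most $KT$ block averages, two for each arm and each $\tau\le T/2$. So, with probability at least $1-1/T$, each is within $x_\tau=\sqrt{\log(2KT^2)/(2\tau)}$ of its mean.

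The means of $\widehat X$ and $\widetilde X$ are $\alpha_ia+\beta_i$ and $\alpha_ib+\beta_i$, so (3) has mean $\mu_i(m)$. Since $j+\tau\ge2j$ for $j\le\tau$, we have $b\le2^{-\rho}a$. Since $m\ge2\tau$, we have $m^{-\rho}\le b$. Therefore

$$0\le\lambda\le\frac{b}{a-b}\le\frac1{2^\rho-1}\le\frac{1}{\rho\log 2}\le\frac3{2\rho}.$$

The error of (3) is thus at most $(1+2\lambda)x_\tau\le4x_\tau/\rho$. This is at most $\varepsilon_n$, because $2\tau\ge2n/3$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 2

We work on the event of Theorem 1, so the rest of the argument is deterministic. Put

$$\theta_n=\sqrt{c_\rho\,\ell(n)/n},\qquad \gamma_n=2w_n+2\varepsilon_n,\qquad G_s(n,h)=\max\{E_s(n,h),S_s(h),L(h)\}.$$

The sequence $\theta_n$ decreases, and $\theta_1>1$. Condition (5) says that either $h_s<n_s$ or one of the three gaps exceeds $\theta_{n_s}$.

All we need about the constants is that, for $n\ge2$,

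$$2\varepsilon_n\le w_n,\qquad\text{and}\qquad \gamma_n+n^{-1/2}\le\theta_n\ \text{ whenever }\theta_n<1.\tag{6}$$

The first holds because $2\varepsilon_n\le Bu_n$. For the second, we have $B\ge40$ and $\theta_n\ge4Bu_n$. Hence $\theta_n<1$ gives $u_n<1/160$, and then $\gamma_n+n^{-1/2}\le(2+\frac1{80}+1+\frac1{40})Bu_n\le\theta_n$.

**Lemma 1.** *Suppose the policy reaches phase $p\ge2$. An arm that is optimal at some $m\in[p,H_p]$ is not removed in any phase up to and including $p$. If phase $p$ pulls more than $K-s$ arms, then $G_s(n,H_p)\le\gamma_p$ for all $n\in[1,p]$.*

*Proof.* The intervals $[q,H_q]$ shrink as $q$ grows. So in any phase $q\in[2,p]$ we have $m\in[q,H_q]$, and the estimate at $m$ of an arm optimal at $m$ exceeds no other estimate by more than $2\varepsilon_q\le2w_q$. This proves the first claim. It follows that, for each $m\in[p,H_p]$, the least active estimate in phase $p$ is within $\varepsilon_p$ of $\mu^*(m)$.

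Now suppose phase $p$ pulls more than $K-s$ arms. A true gap above $\gamma_p$ gives an estimated gap above $2w_p$, with the following effects.

- If $L(H_p)>\gamma_p$, step 2 stops the policy.
- If $S_s(H_p)>\gamma_p$, step 3 stops it, since $p<H_p-|A_p|+1\le H_p-(K-s)$ and $\mu^*$ is nonincreasing.
- If $E_s(n,H_p)>\gamma_p$, at least $s$ arms are inactive after step 4.

Each case contradicts the supposition. ∎

**Part (a).** Let $N_1\le\dots\le N_{K-1}$ be the final pull counts of the arms other than $i_{\rm out}$. They are at most $N$, and $N\le\tau_{\rm out}$, so $\tau_{\rm out}\ge T/K$. For $p\le N$,

$$H_p=T-\sum_{r=1}^{K-1}\min\{N_r,p\}.$$

We claim that

$$N_1+\dots+N_s\le n_1+\dots+n_s\qquad\text{for all }s\in[K-1].\tag{7}$$

The case $s=K-1$ is $\tau_{\rm out}\ge T-\bar n$. The regret bound follows because $\mu_{i_{\rm out}}$ is nonincreasing.

Suppose $s$ is the first index at which (7) fails. Write $n=n_s$, $k=K-s\ge1$ and $z=\sum_{r<s}(n_r-N_r)\ge0$. Then $N_s\ge n+z+1$, and therefore

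$$H_n\ge h_s+z\ge h_s,\qquad H_{N_s}=h_s+z-k(N_s-n)\le h_s-k .$$

So some phase $p$ with $n\le p<N_s$ has $H_{p+1}<h_s\le H_p$. A phase lowers the horizon by at most $K-1$, so $H_p\le h_s+K-2$. Also,

$$n\le p<\tau_{\rm out}\le h_s-k .$$

In particular $n<h_s$, so (5) gives

$$G_s(n,h)>\theta_n\ge\theta_p\qquad\text{for all }h\in[h_s,h_s+d].\tag{8}$$

Gaps are at most $1$, so $\theta_p<1$ and $p\ge2$. Since $p<N_s$, phase $p$ pulls $i_{\rm out}$ and at least $k$ other arms. Lemma 1 and (6) now give

$$G_s(n,H_p)\le\theta_p-p^{-1/2}.\tag{9}$$

If $d=K-2$, this contradicts (8) at $h=H_p$.

Otherwise $\rho\ge1/2$ or $\tau_{\rm out}\ge T/K\ge K^2$. In both cases, for $\tau_{\rm out}\le m\le m'\le m+K$, the bound $\alpha_i\le 1$ gives

$$0\le\mu_i(m)-\mu_i(m')\le\min\{\tau_{\rm out}^{-\rho},\,K/\tau_{\rm out}\}\le\tau_{\rm out}^{-1/2}\le p^{-1/2}.$$

The same then holds for $\mu^*$. Hence each $\Delta_i$, and also $S_s$, varies by at most $p^{-1/2}$ on $[h_s,H_p]$. Thus $G_s(n,h_s)\le G_s(n,H_p)+p^{-1/2}$, and (9) contradicts (8) at $h=h_s$. This proves (7).

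**Part (b).** We may assume $N\ge2$. By Lemma 1, $A_N$ contains an arm that is optimal at $\tau_{\rm out}=H_N$. Since $i_{\rm out}$ has the least estimate there,

$$\Delta_{i_{\rm out}}(\tau_{\rm out})\le2\varepsilon_N\le w_N .$$

If step 2 stops the policy, every other active arm has a true loss at $\tau_{\rm out}$ exceeding that of $i_{\rm out}$ by more than $2w_N-2\varepsilon_N>0$. So $i_{\rm out}$ is optimal.

If step 3 stops it, then $\mu^*(\tau_{\rm out}-|A_N|+1)-\mu^*(\tau_{\rm out})>2w_N-2\varepsilon_N\ge2\varepsilon_N$. The stated condition gives $L(\tau_{\rm out})>\Delta_{i_{\rm out}}(\tau_{\rm out})$, so $i_{\rm out}$ is again optimal. ∎

### B.2 Proof of Corollary 1

With $w_n=2\varepsilon_n$ and $c_\rho=(31/\rho)^2$, we have

$$\gamma_n+n^{-1/2}=6\varepsilon_n+n^{-1/2}\le\frac{31}{\rho}\sqrt{\frac{\log(2KT^2)}{n}}\le\theta_n .$$

So (6) holds. No other step of A.1 or B.1 uses $U$ or $\rho<1$. ∎

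### B.3 Proof of Proposition 1

In both instances the losses equal their means, so all estimates are exact. Write $f(m)=m^{-1/4}$.

**(i)** Let $T$ be large. Take $\mu_1=f$ and $\mu_2=\mu_3\equiv\beta$, where

$$\beta=\min_{1\le n\le T/3}\{\theta_n+f(T-2n)\},$$

and let $n^*$ attain the minimum. The choice $n=\lceil T^{3/4}\rceil$ shows that $\beta=f(T)+o(T^{-1/4})$, and so $n^*=o(T)$. At horizons of at least $T/3$ a phase costs $O(1/T)$, which is below $w_n$ and $\theta_n$ for all $n\le T$.

Up to phase $n^*$, arm 1 is optimal at the horizon, and the other arms cannot be removed before step 2 applies. At $T-2n^*$ the lead is $\theta_{n^*}$, which exceeds $2w_{n^*}$ by (6). So the policy stops in step 2 and outputs arm 1, with

$$2w_N<\beta-f(T)=o(T^{-1/4}).$$

Suppose that $\bar n\le T/3$. Then $h_1,h_2\ge T/3$, so (5) can hold only through its second or fourth term. Here $L=\Delta_2=\Delta_3$. By the choice of $\beta$, we have $\Delta_2(h)\le\theta_n$ whenever $n\le T/3$ and $h\le T-2n$.

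Condition (5) for $s=1$ therefore forces $\Delta_1(T-2n_1)>0$. Hence $\Delta_2(h)=0$ for $h\le T-2n_1$. Since $h_2\le T-2\min\{n_1,n_2\}$, we get

$$E_2(n_2,h_2)\le L(h_2)=\Delta_2(h_2)\le\theta_{n_2},$$

which contradicts (5) for $s=2$.

Thus $\bar n>T/3$, while the first term of (5) gives $\bar n\le 2T/3+2$. So $\Delta_1(T-\bar n)\ge f(2T/3)-\beta$. This is of order $T^{-1/4}$ and exceeds $2w_N$.

**(ii)** Let $q$ be a large integer, $K=q^3$ and $T\in[q^4,2q^4]$. Let $n'$ be the least $n$ with $\theta_n<1/2$, and $N'$ the least $n$ with $2w_n<1/2$. We have $\theta_{n'-1}<0.51$, and $2w_n\le0.51\,\theta_n$ whenever $\theta_n<1$. Hence $g=n'-N'\ge1$.

Both $n'$ and $N'$ are $O(\log q)$ and nondecreasing in $T$, so both are constant on some $K$ consecutive values of $T$. For these values put

$$c=\Big\lfloor\frac{K-2}{g+1}\Big\rfloor,\qquad k=K-1-c\ge K/2,\qquad e=k-cg\in[1,g+1].$$

Choose $T$ among them so that $T-cn'=kp+10q$ for an integer $p$. Then $q/2\le p\le4q$.

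Take one arm with mean $f/q$, $k$ arms with mean $f/q+f/2$, and $c$ arms with mean $f/q+1/2$. A phase costs at most $1/q$. The lead is $L=f/2$, which is at most $q^{-3/4}$ at horizons of at least $k$. Both bounds are below $w_n$ and $\theta_n$ for all $n\le p$. On the other hand, $L(10q)>\theta_p$.

The schedule therefore has $n_1=\dots=n_c=n'$ and $n_{c+1}=p$, with $h_{c+1}=10q$. For $s>c$ we have $E_s(n,h)=L(h)$. For $s>c+1$, the choice $n_s=n_{s-1}$ gives $h_s=h_{s-1}$ and so satisfies (5). Hence $n_s\le p$ for all $s>c$, and $T-\bar n\ge10q$.

The policy removes the $c$ worst arms in phase $N'$. No other test applies up to and including phase $p$, because

$$H_p=T-cN'-kp=10q+k-e>k+p .$$

Thus $\tau_{\rm out}\le H_{p+1}=10q-e<T-\bar n$. Every mean is strictly decreasing, so $R_T>\mu_{i_{\rm out}}(T-\bar n)-\mu^*(T)$. ∎
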